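\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\D}{\mathbf{D}}
\newcommand{\val}{\mathbf{v}}
\newcommand{\rdp}{\mathcal{P}}
\newcommand{\rmax}{R_{\max}}

\title{PAC Reinforcement Learning in Regular Decision Processes\\
by Counting Subgraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a \emph{regular decision process}, observations and rewards depend on the
past through a hidden finite automaton. Ronca and De Giacomo proved that a
near-optimal policy for such a process can be PAC-learned in polynomial time.
Their proof rests on a learning theorem for probabilistic automata and on
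several results about Markov decision processes. We give a short proof whose
only external ingredient is Hoeffding's inequality, used once. A union bound
over the subgraphs of the hidden automaton shows that one sample is accurate for
every question the learner will ask, and the rest of the analysis is
deterministic. The assumptions are the same, and the resulting bound on the
number of actions is smaller.
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) is best understood when the last observation
summarises the past. \emph{Regular decision processes} (RDPs) \cite{brafman19}
ask only that some finite automaton, hidden from the agent, summarise it. Abadi
and Brafman \cite{abadi20} studied RL in RDPs experimentally. Ronca and
De Giacomo \cite[Theorem~2]{ronca21} then proved that a \emph{probably
approximately correct} (PAC) policy can be found in time polynomial in a list of
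parameters of the process.

Their proof is a chain of reductions. Stopping episodes at random turns the RDP
into a probabilistic deterministic finite automaton (PDFA). The PDFA is learned
by the \textsc{AdaCT} algorithm, whose guarantee \cite[Theorem~25]{balle13}
contains the statistical work. The error is then carried from the PDFA to a
Markov decision process (MDP), to its values, to a greedy policy, and back to
the RDP. Later work follows a similar plan. The agent of \cite{ronca22} combines
the guarantees of a PDFA learner and an MDP learner, and the offline algorithms
of \cite{cipollone23,deb25} adapt \textsc{AdaCT} to finite-horizon RDPs.

In this paper we prove the theorem directly. The difficulty in growing an
automaton from data is that each statistical test depends on the outcomes of the
earlier ones. But a learner that has made no mistake so far holds a
\emph{subgraph of the true automaton}, and an automaton with $m$ edges has only
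$2^m$ sets of edges. A sample of polynomial size is therefore accurate for all
of them at once. On such a sample, the triangle inequality shows that the
learner never makes a first mistake, and a telescoping sum shows that its policy
is near-optimal.

The theorem in \cite{ronca21} is stated for an algorithm that calls
\textsc{AdaCT}. We prove the same guarantee, with the same parameters and no
additional input, for an algorithm that is written out in full below. We make no
claim about \textsc{AdaCT} itself.

The components of the algorithm are not new. Growing an automaton by merging
states with similar statistics is the method of
\cite{carrasco94,ron98,clark04,palmer07}. Reusing one sample, taking the most
frequent candidate first, and using a sample-dependent threshold come from
\cite{castro08,balle13}. Balle et al.\ \cite{balle13} also observe that state
merging is a statistical query algorithm, and answering all queries of a finite
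class from one sample goes back to Kearns \cite{kearns98}. The telescoping sum
is the Bellman residual bound of Williams and Baird \cite{williams94}. Our
contribution is the proof obtained by indexing the queries by subgraphs of the
target. Complete proofs are in the appendix.

\section{Preliminaries}

\paragraph{Regular Decision Processes.}
A process $\rdp$ has finite sets $A$ of actions, $S$ of observations, and
$R\subseteq[0,\rmax]$ of rewards, and a discount factor $\gamma\in(0,1)$. A
\emph{history} is a string $h\in S^*$. Action $a$ after history $h$ yields
observation $s$ and reward $r$ with probability $\D(s,r|h,a)$, where the reward
is a function of $(h,a,s)$. The process is an RDP if there is a deterministic
finite automaton over $S$ whose state after reading $h$ determines
$\D(\cdot|h,\cdot)$. The smallest such automaton is the \emph{dynamics
transducer} $T$.

\paragraph{Traces and Futures.}
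A \emph{trace} $t$ is a string of $|t|$ triples $asr$. Let $P_h(t)$ be the
probability that history $h$ is followed by $t$ when actions are uniformly
random. Thus $P_h(\lambda)=1$ for the empty string $\lambda$, and
\begin{equation}\label{eq:future}
  P_h(asr\,t)=\frac{\D(s,r|h,a)}{|A|}\cdot P_{hs}(t).
\end{equation}
We call the function $P_h$ the \emph{future} of $h$. A history is
\emph{feasible} if uniformly random actions produce it with positive
probability.

\paragraph{Policies.}
A \emph{policy} $\pi$ maps histories to distributions over actions. Its value
$\val_\pi(h)$ is the expected discounted sum of the rewards it collects after
$h$. It is \emph{$\epsilon$-optimal} if
$\val_\pi(h)\ge\val_{\pi'}(h)-\epsilon$ for every policy $\pi'$ and every
feasible history $h$.\footnote{The restriction to feasible histories is implicit
in \cite{ronca21}, whose policies are defined only along them. It cannot be
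avoided, since RDPs that differ only on infeasible histories generate the same
data.}

\paragraph{Hoeffding's Inequality.}
The frequency of an event in $K$ independent trials differs from its probability
by more than $c$ with probability at most $2\exp(-2Kc^2)$ \cite{hoeffding63}.

\section{PAC-RL in RDPs}

We recall the setting of \cite{ronca21}. The agent acts in an unknown RDP, and
at any time it may stop the current \emph{episode} and restart from the empty
history. It returns an infinite sequence of policies. A \emph{step} is either an
\emph{action step} or an elementary computation, such as an arithmetic
operation. The RDP is described by
\begin{equation}\label{eq:parameters}
  \mathbf{d}_\rdp=\Big(|A|,\ \frac1{1-\gamma},\ \rmax,\ n,\ \frac1\rho,\
  \frac1\mu,\ \frac1\eta\Big),
\end{equation}
where $n$ is the number of states of $T$, and:
\begin{itemize}
\item the \emph{reachability} $\rho$ is the least non-zero probability with
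  which uniformly random actions visit a given state of $T$ within $n$ steps;
\item the \emph{distinguishability} $\mu\in(0,1]$ is such that $P_h\ne P_{h'}$
  implies $|P_h(t)-P_{h'}(t)|\ge\mu$ for some trace $t$;
\item the \emph{degree of determinism} $\eta$ is the least non-zero value of
  $\D$.
\end{itemize}

\begin{definition}
An algorithm with input $(A,\gamma,\epsilon,\delta)$ is \emph{PAC-RL} if, within
$\operatorname{poly}(1/\epsilon,\ln(1/\delta),\mathbf{d}_\rdp)$ steps, it
returns a policy such that this policy and each later one is $\epsilon$-optimal
with probability at least $1-\delta$.
\end{definition}

\begin{example}\label{ex:parity}
Let $k\ge2$ and $A=\{0,1\}$. At time $i$ the agent observes $i\bmod k$ and a
fair coin. It earns reward one if its action is the parity of the earlier coins,
and zero otherwise. Here $n=2k$, $\rho\ge1/2$, $\mu=1/4$ and $\eta=1/2$. Yet
each feasible history of length $k$ has probability $2^{-k}$, so statistics
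cannot be collected one history at a time.
\end{example}

\section{PAC-RL via Subgraphs}

\paragraph{Representing RDPs as Graphs.}
A \emph{graph} $G$ consists of a finite set $N$ of nodes and a partial function
$g$ from $\{\star\}\cup(N\times S)$ to $N$. The symbol $\star$ stands for the
edge into the initial node. An episode with observations $s_1s_2\dots$ takes
$e_0=\star$ at time $0$, and $e_i=(g(e_{i-1}),s_i)$ at time $i$ provided that
$g(e_{i-1})$ is defined.

The \emph{target graph} is given by the Myhill--Nerode construction. Its nodes
are the futures $Q=\{P_h\mid h\text{ feasible}\}$. The state of $T$ determines
the future, so $|Q|\le n$. The set $E$ of \emph{edges} consists of $\star$ and
the pairs $(q,s)$ with $q(asr)>0$ for some $a$ and $r$. The function
$\tau:E\to Q$ of the target graph is
\[
  \tau(\star)=P_\lambda,\qquad \tau(P_h,s)=P_{hs}.
\]
It is well defined because $P_{hs}(t)=P_h(asr\,t)/P_h(asr)$ whenever
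$P_h(asr)>0$, by \eqref{eq:future}. Every set $U\subseteq E$ defines a
\emph{subgraph}, also written $U$, by restricting $\tau$ to $U$.

\paragraph{Exits.}
Fix an integer $\ell$ and a sample $X$ of independent episodes, each made of
$2\ell$ uniformly random actions. An episode \emph{exits} $G$ at $e$ if it takes
$e$ at a time $i\le\ell$ and $g(e)$ is undefined. For $|t|\le\ell$, let
$F_G(e,t)$ be the probability that an episode exits $G$ at $e$ and that its next
$|t|$ triples form $t$. Let $\hat F_G(e,t)$ be the frequency of this event in
$X$. We omit $t$ when it is empty. For a function $\phi$ on traces, we write
$\|\phi\|=\max_{|t|\le\ell}|\phi(t)|$.

\begin{example}
In Example~\ref{ex:parity}, let $\ell\ge k$, and let $U$ consist of the edges
that can be taken before time $k$. The $2^k$ histories of length $k$ are pooled
into four exits from $U$, each of probability $1/4$.
\end{example}

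\begin{algorithm}[t]
\caption{Reinforcement learning by exits}\label{alg:rl}
\textbf{Input}: Actions $A$, discount factor $\gamma$, confidence $\delta$. (The
accuracy $\epsilon$ is not needed.)\\
\textbf{Output}: One policy per iteration.
\begin{algorithmic}[1]
\FOR{$\ell=2,4,8,\dots$}
  \STATE $X\leftarrow\lceil\ell^3\ln(\ell/\delta)\rceil$ episodes of $2\ell$
    uniformly random actions; \ $G\leftarrow$ the empty graph
  \WHILE{some episode in $X$ exits $G$, for at most $\ell$ rounds,}
    \STATE $e\leftarrow$ an exit that maximises $\hat F_G(e)$
    \STATE $\phi\leftarrow\hat F_G(e,\cdot)/\hat F_G(e)$; \
      $w\leftarrow2/(\ell\cdot\hat F_G(e))$
    \STATE $p\leftarrow$ a node with $\|\phi-\phi_p\|\le w+w_p$ or, if there is
      none, a new node with $(\phi_p,w_p)=(\phi,w)$
    \STATE $g(e)\leftarrow p$
  \ENDWHILE
  \STATE $\hat\D(s,r|p,a)\leftarrow\phi_p(asr)/\sum_{s',r'}\phi_p(as'r')$
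  \STATE $f\leftarrow\hat B^\ell\,0$, with $\hat B$ as in \eqref{eq:bellman}
  \STATE \textbf{return} the policy that follows $G$ and, at node $p$, plays an
    action maximising $f(p,\cdot)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{PAC-RL Algorithm.}
Each iteration of Algorithm~\ref{alg:rl} has three parts.
(Line~2)~It draws a sample.
(Lines~3--8)~It builds a graph, one edge per round. The episodes that leave
through the most frequent exit give an estimate $\phi$ of the future behind that
exit, with an error radius $w$. The exit is connected to a node whose stored
estimate is compatible with $\phi$, or else to a new node.
(Lines~9--11)~It reads one-step dynamics off the stored estimates, and applies
$\ell$ times the value iteration operator
\begin{equation}\label{eq:bellman}
  (\hat Bf)(p,a)=\sum_{s,r}\hat\D(s,r|p,a)\cdot
  \Big(r+\gamma\max_{a'}f(g(p,s),a')\Big),
\end{equation}
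where the sum is over the support of $\hat\D(\cdot|p,a)$. If Line~9 or Line~10
meets an undefined quantity, the iteration returns a constant policy. The policy
of Line~11 plays a fixed action on histories that $G$ cannot follow.

\section{PAC Analysis}

If $|A|=1$ or $\epsilon\ge\rmax/(1-\gamma)$, then every policy is
$\epsilon$-optimal. We exclude these trivial cases from now on.

\begin{theorem}\label{th:pac}
Algorithm~\ref{alg:rl} is PAC-RL for the parameters \eqref{eq:parameters}.
Specifically, let $\ell_0$ be as in Table~\ref{tab:quantities}. With probability
at least $1-\delta$, all policies returned for $\ell\ge\ell_0$ are
$\epsilon$-optimal. The first of them is returned after
$O(\ell_0^4\ln(\ell_0/\delta))$ action steps.
\end{theorem}

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
 & Definition & Role\\
\midrule
$V$ & $\rmax/(1-\gamma)$ & bound on values\\
$b$ & $\max_{q\in Q}|\{asr\mid q(asr)>0\}|$ & branching of traces\\
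$m$ & $2nb$ & bound on the number of edges\\
$\kappa$ & $\rho\eta/|A|$ & bound on the probability of an edge\\
$\alpha$ & $\min\{\mu/5,\ \epsilon(1-\gamma)/(6|A|bV)\}$
  & accuracy needed for futures\\
$\ell_0$ & $4m/(\kappa\alpha)$ & sufficient value of $\ell$\\
\bottomrule
\end{tabular}
\caption{Notation for the analysis.}\label{tab:quantities}
\end{table}

A triple of positive probability has probability at least $\eta/|A|$. Hence
$2\le|A|\le b\le|A|/\eta$, and $\ell_0$ is bounded by a polynomial in
$1/\epsilon$ and $\mathbf{d}_\rdp$. Also $|E|\le nb+1\le m$. In the lemmas below
we fix an iteration $\ell\ge\ell_0$, so that
\[
  \ell\ \ge\ \max\{m,\ 4b,\ n+1,\ 1/\alpha,\ 1/\mu\}.
\]

We work backwards from the policy, starting with the graph that it requires.

\begin{definition}
The graph $G$ of the algorithm is \emph{correct} if its nodes can be identified
with distinct elements of $Q$ in such a way that:
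\textup{(i)}~$g$ is the restriction of $\tau$ to some $U\subseteq E$;
\textup{(ii)}~every node $p$ satisfies $\|\phi_p-p\|\le w_p\le\alpha$, and
$\phi_p$ vanishes wherever $p$ does.
It is \emph{complete} if, in addition, $U=E$.
\end{definition}

On a complete graph, $f$ nearly satisfies the Bellman equation of the RDP
itself. The errors add up along a run as a geometric series.

\begin{lemma}\label{lem:policy}
If $G$ is complete at Line~9, then the returned policy is $\epsilon$-optimal.
\end{lemma}

Next we record three properties of the target. An exit reveals the future behind
it, a proper subgraph has a likely exit, and short traces tell futures apart.

\begin{lemma}\label{lem:target}
Let $U\subseteq E$.
\begin{enumerate}
\item[\textup{(a)}] If $\tau(e)=q$ and $|t|\le\ell$, then
  $F_U(e,t)=F_U(e)\cdot q(t)$.
\item[\textup{(b)}] If $U\ne E$, then $F_U(e)\ge\kappa/m$ for some $e\in E$.
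\item[\textup{(c)}] Distinct $q,q'\in Q$ satisfy $\|q-q'\|\ge\mu$.
\end{enumerate}
\end{lemma}

The following condition on the sample is the centre of the proof. It refers to
the target alone, and not to any choice made by the algorithm.

\begin{definition}
The sample $X$ is \emph{representative} if
$|\hat F_U(e,t)-F_U(e,t)|\le1/\ell$ for all $U\subseteq E$, all $e\in E$, and
all traces $t$ with $|t|\le\ell$.
\end{definition}

A correct graph has the same exits as some subgraph $U$. So a representative
sample keeps it correct for one more round.

\begin{lemma}\label{lem:graph}
If $X$ is representative, then $G$ is complete at Line~9.
\end{lemma}

Finally, the definition involves at most $\ell^\ell$ events of positive
probability, few enough for a union bound.

\begin{lemma}\label{lem:sample}
The sample $X$ is representative with probability at least $1-\delta/\ell$.
\end{lemma}

Theorem~\ref{th:pac} follows by summing $\delta/\ell$ over the iterations and
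counting steps.

\section{Discussion}

Besides the theorem on \textsc{AdaCT}, two groups of arguments in \cite{ronca21}
have become unnecessary. First, episodes have a fixed length. There is no
stopping probability to tune, no transfer of the parameters to a PDFA, and no
random number of episodes to control. Second, the policy is evaluated directly
in the RDP. This removes the equivalence with an ideal MDP, the simulation
lemma, and the separate bound on the loss of a greedy policy.

The union bound is crude, but the final bound still improves. Let $\Sigma$ be
the set of triples that can occur. The bound on action steps that accompanies
\cite[Theorem~2]{ronca21} is $\widetilde O(n^5+L^5)$, where
\[
  L=\frac{|\Sigma||A|}{\rho\eta}\Big(\frac1{\mu^2}+z^2\Big),\qquad
  z=\frac{n|\Sigma||A|\rmax}{\epsilon(1-\gamma)^3}.
\]
Ours is $\widetilde O(\ell_0^4)$. Since $b\le|\Sigma|$ and $n\le z$,
\[
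  \ell_0=O\Big(\frac{|\Sigma||A|}{\rho\eta}\Big(\frac n\mu+z\Big)\Big)=O(L).
\]
In particular, the exponents of $1/\epsilon$ and $1/\mu$ drop from ten to four.
We have not tried to optimise them. Nor have we revisited the other two theorems
of \cite{ronca21}, on the necessity of the parameters and on faster learning
when a bound on $n$ is given.

\begin{thebibliography}{99}\small

\bibitem{abadi20} E.~Abadi and R.~I. Brafman.
Learning and solving regular decision processes. In \emph{IJCAI}, 2020.

\bibitem{balle13} B.~Balle, J.~Castro, and R.~Gavald\`a.
Learning probabilistic automata: A study in state distinguishability.
\emph{Theor. Comput. Sci.}, 473, 2013.

\bibitem{brafman19} R.~I. Brafman and G.~De~Giacomo.
Regular decision processes: A model for non-Markovian domains.
In \emph{IJCAI}, 2019.

\bibitem{carrasco94} R.~C. Carrasco and J.~Oncina.
Learning stochastic regular grammars by means of a state merging method.
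In \emph{ICGI}, 1994.

\bibitem{castro08} J.~Castro and R.~Gavald\`a.
Towards feasible PAC-learning of probabilistic deterministic finite automata.
In \emph{ICGI}, 2008.

\bibitem{cipollone23} R.~Cipollone, A.~Jonsson, A.~Ronca, and M.~S. Talebi.
Provably efficient offline reinforcement learning in regular decision processes.
In \emph{NeurIPS}, 2023.

\bibitem{clark04} A.~Clark and F.~Thollard.
PAC-learnability of probabilistic deterministic finite state automata.
\emph{J. Mach. Learn. Res.}, 5, 2004.

\bibitem{deb25} A.~Deb, R.~Cipollone, A.~Jonsson, A.~Ronca, and M.~S. Talebi.
Offline RL in regular decision processes: Sample efficiency via language
metrics. In \emph{ICLR}, 2025.

\bibitem{hoeffding63} W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58, 1963.

\bibitem{kearns98} M.~Kearns.
Efficient noise-tolerant learning from statistical queries.
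\emph{J. ACM}, 45(6), 1998.

\bibitem{palmer07} N.~Palmer and P.~W. Goldberg.
PAC-learnability of probabilistic deterministic finite state automata in terms
of variation distance. \emph{Theor. Comput. Sci.}, 387(1), 2007.

\bibitem{ron98} D.~Ron, Y.~Singer, and N.~Tishby.
On the learnability and usage of acyclic probabilistic finite automata.
\emph{J. Comput. Syst. Sci.}, 56(2), 1998.

\bibitem{ronca21} A.~Ronca and G.~De~Giacomo.
Efficient PAC reinforcement learning in regular decision processes.
In \emph{IJCAI}, 2021. Extended version: arXiv:2105.06784.

\bibitem{ronca22} A.~Ronca, G.~Paludo Licks, and G.~De~Giacomo.
Markov abstractions for PAC reinforcement learning in non-Markov decision
processes. In \emph{IJCAI}, 2022.

\bibitem{williams94} R.~J. Williams and L.~C. Baird~III.
Tight performance bounds on greedy policies based on imperfect value functions.
In \emph{Tenth Yale Workshop on Adaptive and Learning Systems}, 1994.

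\end{thebibliography}

\appendix
\section{Proofs}

We disregard the null event that $X$ contains an episode of probability zero.
Thus every exit from a subgraph $U$ lies in $E\setminus U$, and $F_U(e,t)=0$
implies $\hat F_U(e,t)=0$.

\subsection{Proof of Lemma~\ref{lem:policy}}

Let $\beta=|A|b\alpha$. Then $1/\ell\le\beta$, and $\beta<1$ because
$\epsilon<V$. Fix an action $a$ and a feasible history $h$. Since $G$ is
complete, $h$ leads to the node $p=P_h$, and every node arises in this way.

Consider the vectors $d(s,r)=|A|\,p(asr)=\D(s,r|h,a)$ and
$u(s,r)=|A|\,\phi_p(asr)$. The support of $d$ has at most $b$ elements and
contains that of $u$, so $\|u-d\|_1\le\beta$. In particular $u\ne0$, and
Lines~9--10 are well defined. Normalising $u$ moves it by
$\big|\|u\|_1-1\big|\le\beta$ in the $1$-norm, and hence
\begin{equation}\label{eq:model}
  \|\hat\D(\cdot|p,a)-\D(\cdot|h,a)\|_1\le2\beta.
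\end{equation}

The operator $\hat B$ preserves the range $[0,V]$ and contracts the maximum norm
by the factor $\gamma$. Since
$\ell\gamma^\ell\le\sum_{i\ge0}\gamma^i=1/(1-\gamma)$, the function
$f=\hat B^\ell0$ satisfies
\[
  \|\hat Bf-f\|_\infty\le\gamma^\ell\|\hat B0\|_\infty\le\gamma^\ell\rmax
  \le V/\ell\le\beta V.
\]
Let $W(h)=\max_{a'}f(P_h,a')$. By \eqref{eq:model}, replacing $\hat\D$ with $\D$
changes the sum \eqref{eq:bellman} by at most $2\beta V$. Therefore
\[
  \Big|\sum_{s,r}\D(s,r|h,a)\big(r+\gamma W(hs)\big)-f(P_h,a)\Big|\le3\beta V.
\]

Now run a policy from $h_0=h$, obtaining feasible histories $h_1,h_2,\dots$ and
rewards $r_1,r_2,\dots$. By the last inequality,
\[
  \mathbb{E}\big[r_{i+1}+\gamma W(h_{i+1})-W(h_i)\big]
\]
is at most $3\beta V$ under any policy $\pi'$, and at least $-3\beta V$ under
the returned policy $\pi$, which maximises $f$. Multiply by $\gamma^i$ and sum
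over $i\ge0$. The sum telescopes to the value of the policy minus $W(h)$. Hence
$\val_{\pi'}(h)-\val_\pi(h)\le6\beta V/(1-\gamma)\le\epsilon$. \qed

\subsection{Proof of Lemma~\ref{lem:target}}

(a) Whether an episode exits $U$ at $e$ at time $i$ is determined by its history
$h$ of length $i$. If it does, then $P_h=\tau(e)=q$ and at least $\ell$ actions
remain, so $t$ follows with probability $q(t)$. Sum over these histories.

(b) Pick an edge outside $U$. If it is $\star$, every episode exits. Otherwise
it is $(P_h,s)$ with $h$ feasible. The state of $T$ after $h$ is reachable by
transitions of positive probability, and a shortest such path has fewer than $n$
of them. So this state is visited within $n$ steps with non-zero probability,
hence with probability at least $\rho$. After the first visit, the next
observation is $s$ with probability at least $\eta/|A|$. An episode in which
this happens has exited $U$ by time $n+1\le\ell$. Thus
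$\sum_{e\in E}F_U(e)\ge\kappa$, and the sum has at most $m$ terms.

(c) Take $t$ with $|q(t)-q'(t)|\ge\mu$. The trace $t$ prescribes $|t|$ uniformly
random actions, so $q(t)$ and $q'(t)$ both lie in $[0,2^{-|t|}]$. Hence
$|t|\le\log_2(1/\mu)\le\ell$. \qed

\subsection{Proof of Lemma~\ref{lem:graph}}

The empty graph is correct, with $U=\emptyset$. Suppose that $G$ is correct with
$U\ne E$, so that $\hat F_G=\hat F_U$. By Lemma~\ref{lem:target}(b), some exit
has frequency at least $\kappa/m-1/\ell\ge\kappa/(2m)$. So the algorithm selects
an edge $e\in E\setminus U$, and
\[
  w=\frac{2}{\ell\cdot\hat F_U(e)}\le\frac{4m}{\ell\kappa}\le\alpha.
\]
Let $q=\tau(e)$. By Lemma~\ref{lem:target}(a), $\phi$ vanishes wherever $q$
does, and for $|t|\le\ell$,
\[
  |\hat F_U(e,t)-\hat F_U(e)\,q(t)|
  \le|\hat F_U(e,t)-F_U(e,t)|+|F_U(e)-\hat F_U(e)|\,q(t)\le2/\ell.
\]
Dividing by $\hat F_U(e)$ gives $\|\phi-q\|\le w$.

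If $q$ is already a node, it passes the test in Line~6 by the triangle
inequality. Conversely, a node $p$ that passes satisfies
$\|p-q\|\le2(w+w_p)\le4\alpha<\mu$, so $p=q$ by Lemma~\ref{lem:target}(c). Thus
Line~6 selects $q$ if it is present, and otherwise creates a node that we
identify with $q$. After Line~7, $G$ is correct with $U\cup\{e\}$.

After $|E|\le\ell$ rounds we have $U=E$. Then no episode exits, and the loop
ends. \qed

\subsection{Proof of Lemma~\ref{lem:sample}}

Only triples $(U,e,t)$ with $F_U(e,t)>0$ can violate the definition. By
Lemma~\ref{lem:target}(a), the future $\tau(e)$ is then positive on $t$. A
future is positive on at most $1+b+\dots+b^\ell\le2b^\ell$ traces of length at
most $\ell$. So the number of such triples is at most
\[
  2^m\cdot m\cdot2b^\ell\le4^mb^\ell\le(4b)^\ell\le\ell^\ell.
\]
By Hoeffding's inequality, each of them violates the definition with probability
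at most $2\exp(-2|X|/\ell^2)\le2(\delta/\ell)^{2\ell}$. The total is at most
$2\delta\ell^{-\ell}\le\delta/\ell$. \qed

\subsection{Proof of Theorem~\ref{th:pac}}

By Lemmas~\ref{lem:policy}, \ref{lem:graph} and~\ref{lem:sample}, an iteration
$\ell\ge\ell_0$ fails to return an $\epsilon$-optimal policy with probability at
most $\delta/\ell$. As $\ell$ ranges over $2,4,8,\dots$, these bounds sum to at
most $\delta$.

Iteration $\ell$ performs $(2\ell+1)|X|=O(\ell^4\ln(\ell/\delta))$ action steps,
counting the stops. Whatever the sample, it has at most $\ell$ rounds, at most
$\ell$ nodes, and at most $\ell$ applications of $\hat B$. Each estimate is
stored as the list of its at most $(\ell+1)|X|$ non-zero values, so the sets $S$
and $R$ are never enumerated. The iteration therefore takes
$\operatorname{poly}(\ell,|A|,\ln(1/\delta))$ steps.

The first iteration with $\ell\ge\ell_0$ has $\ell<2\ell_0$. It ends after
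$O(\ell_0^4\ln(\ell_0/\delta))$ action steps in total, and after
$\operatorname{poly}(1/\epsilon,\ln(1/\delta),\mathbf{d}_\rdp)$ steps overall.
\qed

\end{document}
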